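\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{procedure}{\textbf{Procedure}}
\newtheorem{example}{Example}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pset}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\allowdisplaybreaks
\begin{document}

\title{Event-triggered LPV control from arbitrarily noisy data: model-based rates and a determinant law for the overshoot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study event-triggered stabilization of an unknown discrete-time linear parameter-varying (LPV) plant with measured state and scheduling signal, given offline data of full rank. Existing certificates need one gain schedule to stabilize every plant that explains the data, so they fail when the noise is large. We remove this restriction by revising the model at certain events. For any offline noise level, and under a transmission constraint such as a minimum inter-event time, every decay rate between the optimal known-model rate and one is attained from data. The closed loop is globally exponentially input-to-state stable, with linear gain and no offset. The design needs an upper bound on the known-model stability constant, and this need cannot be removed. The overshoot exceeds that bound by at most a factor given by a truncated determinant of the data matrix. For a known invertible input matrix and unconstrained transmissions, we prove a matching lower bound for all deterministic controllers and all data that can be fitted within half of the noise bound. The two bounds differ by a factor $\sqrt2$ and a rescaling of the noise level that depends only on the scheduling set. The general design involves a nonconvex model selection. If each plant consistent with the data satisfies its own model-based matrix inequality with known bounds, it reduces to semidefinite programs of polynomial size, without vertex enumeration.
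\end{abstract}

\section{Introduction}

LPV models describe many nonlinear processes by linear dynamics whose coefficients follow a measured signal. When such a process is controlled over a network and its coefficients are unknown, two resources are scarce: accurate data and transmissions. It is natural to expect that poor data must be paid for with more transmissions or slower convergence, and that very poor data make the task impossible. This paper shows that, once the data have full rank, neither is the case. Their quality affects only the constants in the stability estimate, and we quantify this effect.

\subsection{Related Literature}

Direct data-driven control usually seeks one feedback for all plants that are consistent with the data \cite{waarde,bisoffi}. This approach covers LPV plants \cite{miller,verhoek,biquad}, tube-based LPV predictive control \cite{wang}, and event-triggered control of time-invariant plants \cite{depersis,yang}.

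Our starting point is the result of Ma, Zhang, Liu, Hu and Shi \cite[Theorems 3 and 4]{ma}, which asserts practical exponential input-to-state stability (ISS) for an event-triggered LPV controller learned from noisy data. It has three limitations. First, one gain schedule and one quadratic Lyapunov function must serve all consistent plants, which is impossible beyond some noise level. Second, the estimate has an offset, and its input contains the triggering error as well as the perturbation. Example~\ref{ex1} shows that it does not imply ISS with respect to the perturbation. Third, a minimum inter-event time cannot be prescribed.

Adaptive control avoids a common feedback. Finite gains over large model sets go back to \cite{cusumano}, and exponential convolution bounds for time-invariant plants appear in \cite{shahab}. Event-triggered model updates are used in \cite{karafyllis,iannelli}. The adaptive scheme of \cite{xie} starts from a gain that already stabilizes the whole prior set. Closest to our design is the work of Ho, Le, Doyle and Yue \cite{ho}, who combine a model-based controller with the selection of consistent models. For disturbances in a bounded set, they bound the number of mistakes in terms of the diameter or a packing number of the model set. The exact minimax peak for a scalar plant is found in \cite{ho26}. For time-invariant plants, a transient exponential in the dimension is unavoidable \cite{chenhazan}, and an $\ell_2$-gain of order $(Cn)^{O(n)}$ is attainable under full actuation, with $C$ determined by norm bounds on the plant \cite{cghm}. To our knowledge, these results neither preserve a transmission constraint together with the known-model decay rate, nor determine the transient from a given data set.

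We borrow several ideas. The architecture is that of \cite{ho}. Updating only when an inequality is violated goes back to Yakubovich \cite{bondarko}. Determinant potentials are standard for linear bandits \cite{abbasi,russo}. Revealing a plant one direction at a time is the device of \cite{chenhazan}. The ellipsoid method was applied to randomly sampled matrix inequalities in \cite{kanev}.

\subsection{Technical Contributions}

Throughout, the state and the scheduling signal are measured at every step, as they are by the trigger of \cite{ma}. Unlike in \cite{ma}, the gain may change online.

\noindent$\bullet$ For full-rank data and any noise level, we replace the feasibility hypothesis of \cite{ma} by stabilizability of the \emph{true} plant under the given transmission constraint, which is necessary. Given a bound on the known-model stability constant, we obtain exponential ISS with no loss of rate and no violation of the constraint (Theorems~\ref{th1} and~\ref{th2}).

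\noindent$\bullet$ We bound the overshoot by a product over the poorly excited directions of the data. For a known invertible input matrix, unconstrained transmissions and data that can be fitted within half of the noise bound, this product is optimal among deterministic controllers, up to constants in the noise level that do not depend on the state dimension or on the data (Theorem~\ref{th3} and Corollary~\ref{co1}).

\noindent$\bullet$ When each consistent plant satisfies its own linear matrix inequality (LMI) with known bounds, we give an explicit trigger with a prescribed minimum inter-event time and a convex implementation of polynomial size (Theorem~\ref{th4}). With inter-event time one, this case contains every instance covered by the hypothesis of \cite{ma}.

\subsection{Outline of This Paper}

Section~\ref{s2} sets up the problem and proves two lemmas. Section~\ref{s3} contains the design, the lower bound and the convex implementation. Section~\ref{s4} gives analytical examples, and Section~\ref{s5} concludes.

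\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\Col$ for vertical stacking. For $P\succ0$, $\|x\|_P=|P^{-1/2}x|$. For a sequence $\omega$ and $\lambda\in(0,1)$, put
\[
\|\omega\|_{\lambda,k}=\max_{0\le j<k}\lambda^{k-1-j}|\omega_j|,\qquad \|\omega\|_{\lambda,0}=0 .
\]
For a matrix $H$ of full row rank with singular values $\sigma_i(H)$, and for $t>0$, the \emph{truncated determinant} is
\begin{equation}
\cD(H,t)=\prod\nolimits_i\max\{1,\;t/\sigma_i(H)\}.
\end{equation}

\section{Problem Formulation}\label{s2}

\subsection{System Description}

The plant is
\begin{equation}\label{plant}
x_{k+1}=A(p_k)x_k+B(p_k)u_k+\omega_k=\Theta\phi_k+\omega_k ,
\end{equation}
with $x_k\in\R^n$ and $u_k\in\R^m$. The signal $p_k$ varies arbitrarily in a compact set $\Pset\subset\R^\ell$, and $A$, $B$ are affine. With $\bar p=\Col(1,p)$ we have
\[
\phi_k=\Col(\bar p_k\otimes x_k,\;\bar p_k\otimes u_k)\in\R^d,\qquad \Theta=[\mathcal A,\mathcal B],
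\]
where $d=(1+\ell)(n+m)$. Let $r_p=\max_{p\in\Pset}|\bar p|$.

An offline experiment provides $T$ transitions. Their regressors are the columns of $G=\Col(Z,\bar U)$, where $Z$ collects the vectors $\bar p\otimes x$. Their successor states form $X_+$, so that $X_+=\Theta G+W$ with $W$ unknown.

\begin{assumption}\label{as1}
$G$ has full row rank, and $\|W\|\le\Delta$ for a known $\Delta>0$.
\end{assumption}

If the offline perturbations are bounded by $\delta$, one can take $\Delta=\sqrt T\delta$, as in \cite{ma}. Nothing is assumed about the size of $\Delta$, and the online perturbation need not be bounded. The true plant lies in the compact convex set
\[
\Sigma=\{\Theta:\ \|X_+-\Theta G\|\le\Delta\}.
\]

The actuator is a zero-order hold: $u_k=u_{k-1}$ unless a transmission takes place at time $k$. The state of the loop is $\xi_k=\Col(x_k,u_{k-1})$. A \emph{network rule} consists of a set of network states, a subset of them in which transmitting is allowed, and a known map that gives the next state $\tau_{k+1}$ from $\tau_k$ and from whether a transmission took place. Holding is always allowed. Examples are the unconstrained network, a minimum inter-event time $N$ (with $\tau_k\in\{0,\dots,N-1\}$ the remaining wait), and a token bucket that limits the average rate \cite{linsenmayer}. One network rule is fixed from now on.

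\subsection{Guiding Observations}

\begin{definition}\label{df1}
A controller is \emph{admissible} if it is deterministic, decides on the transmission and on $u_k$ from $(\xi_0,\tau_0)$ and $(x_j,p_j)_{j\le k}$, and always obeys the network rule. For $c\ge1$ and $\lambda\in(0,1)$, it is \emph{$(c,\lambda)$-stabilizing} for $\Theta$ if it is admissible and
\begin{equation}\label{iss}
|\xi_k|\le c\max\{\lambda^k|\xi_0|,\ \|\omega\|_{\lambda,k}\}
\end{equation}
for all $k$, $\xi_0$, $\tau_0$, and all scheduling and perturbation sequences.
\end{definition}

Inequality \eqref{iss} is global exponential ISS with linear gain and no offset.

\begin{definition}
The \emph{known-model rate} $\lambda_*(\Theta)$ is the infimum of all $\lambda_0>0$ for which some admissible controller, designed with knowledge of $\Theta$, achieves $|\xi_k|\le c_0\lambda_0^k|\xi_0|$ when $\omega=0$. The constant $c_0$ must not depend on $\xi_0$, $\tau_0$ or the scheduling sequence.
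\end{definition}

The controllers in this definition may be nonlinear and discontinuous. For the three rules above, allowing every initial held input and network state costs only a constant: one can wait, transmit zero, and wait again.

\begin{lemma}\label{le1}
Let $\lambda_*(\Theta_0)<\lambda<1$. There are a neighborhood of $\Theta_0$, a constant $c$ and one controller that is $(c,\lambda)$-stabilizing for all plants in this neighborhood.
\end{lemma}
\begin{IEEEproof}
Take a controller for $\Theta_0$ with constants $c_0$ and $\lambda_0<\lambda$. Choose $N_0\ge1$ with $c_0\lambda_0^{N_0}\le\lambda^{N_0}/4$. At each multiple $s$ of $N_0$, start this controller on an unperturbed simulation of $\Theta_0$, initialized at $(\xi_s,\tau_s)$ and driven by the measured $p_k$. Apply its decisions to the plant for $N_0$ steps. The resulting controller is admissible.

Let $\|\Theta-\Theta_0\|\le\epsilon\le1$, and let $\hat\phi_k$ be the simulated regressor. The difference between the true and simulated states starts from zero and obeys
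\[
\tilde x_{k+1}=A(p_k)\tilde x_k+(\Theta-\Theta_0)\hat\phi_k+\omega_k .
\]
Hence there is $C\ge1$, independent of $\epsilon$, such that for $1\le t\le N_0$,
\begin{equation}\label{blk}
|\xi_{s+t}|\le(c_0\lambda_0^t+C\epsilon)|\xi_s|+C\max_{s\le j<s+t}|\omega_j| .
\end{equation}
Choose $\epsilon$ with $C\epsilon\le\lambda^{N_0}/4$. Then
\[
|\xi_{s+N_0}|\le\max\Big\{\lambda^{N_0}|\xi_s|,\ 2C\max_{s\le j<s+N_0}|\omega_j|\Big\}.
\]
By induction, $|\xi_s|\le\max\{\lambda^s|\xi_0|,2C\lambda^{-N_0}\|\omega\|_{\lambda,s}\}$ at all multiples of $N_0$. Inequality \eqref{blk} extends this to all times with a larger constant.
\end{IEEEproof}

Now fix $c\ge1$, $\lambda\in(0,1)$ and a set $\cS$ of candidate plants. Let $H$ be a matrix of full row rank $d$ such that
\begin{equation}\label{diam}
\|(\Theta-\Theta')H\|\le2\Delta\qquad\text{for all }\Theta,\Theta'\in\cS .
\end{equation}
Under Assumption~\ref{as1}, $H=G$ works for every $\cS\subseteq\Sigma$, and this is the default choice. Define
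\begin{equation}\label{const}
\begin{aligned}
L&=\frac{3cr_p}{2\lambda}, & D&=\cD\Big(H,\frac{12c^2r_p\Delta}{\lambda}\Big),\\
q&=\lfloor2\log_2D\rfloor, & \eta&=\frac1{8c\sqrt{q+1}} .
\end{aligned}
\end{equation}
A \emph{sample} is a pair $(\psi,\psi^+)\in\R^d\times\R^n$. A model $\hat\Theta$ \emph{fits} it if $|\psi^+-\hat\Theta\psi|\le\eta$. The next lemma bounds the product of successive prediction errors.

\begin{lemma}\label{le2}
Let $\Theta\in\cS$ fit the samples $(\psi_i,\psi_i^+)$, $i=1,\dots,r$, where $|\psi_i|\le L$. Let $\hat\Theta_i\in\cS$ satisfy $\rho_i:=|\psi_i^+-\hat\Theta_i\psi_i|>1$. Suppose that, for each $i\le\min\{r,q+1\}$, $\hat\Theta_i$ fits the samples $1,\dots,i-1$. Then
\[
r\le q\qquad\text{and}\qquad\prod\nolimits_{i=1}^rc\rho_i\le D .
\]
\end{lemma}
\begin{IEEEproof}
First assume $r\le q+1$. Put $\beta=8c$, $V_0=HH^\top/\Delta^2$ and $V_i=V_{i-1}+\beta^2\psi_i\psi_i^\top$. Let $\tilde\Theta=\Theta-\hat\Theta_i$. For $j<i$ we have $|\tilde\Theta\psi_j|\le2\eta$. Together with \eqref{diam}, this gives
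\[
\tilde\Theta V_{i-1}\tilde\Theta^\top\preceq(4+4q\beta^2\eta^2)I\preceq8I .
\]
Also $|\tilde\Theta\psi_i|\ge\rho_i-\eta\ge7\rho_i/8$. Therefore $8\psi_i^\top V_{i-1}^{-1}\psi_i\ge49\rho_i^2/64$, and
\begin{equation}\label{up}
\frac{\det V_i}{\det V_{i-1}}=1+\beta^2\psi_i^\top V_{i-1}^{-1}\psi_i\ge\frac{49}{8}c^2\rho_i^2\ge2\mathrm e\,c^2\rho_i^2 .
\end{equation}
Let $\bar V$ be obtained from $V_0$ by raising all eigenvalues below $\beta^2L^2$ to that value. Then $\bar V\succeq V_0$, $\bar V\succeq\beta^2L^2I$ and $\det\bar V=D^2\det V_0$. Since $\det(I+Q)\le\exp(\operatorname{tr}Q)$ for $Q\succeq0$,
\[
\det V_r\le\det\bar V\,\exp\Big(\beta^2\sum\nolimits_i\psi_i^\top\bar V^{-1}\psi_i\Big)\le\mathrm e^rD^2\det V_0 .
\]
Combining this with \eqref{up} yields $2^r\prod_i(c\rho_i)^2\le D^2$. Thus the product bound holds and $r\le q$. If $r>q+1$, the same argument applied to the first $q+1$ samples gives a contradiction.
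\end{IEEEproof}

We address three problems.

\noindent\textbf{Problem 1}. Attain from data every decay rate above $\lambda_*(\Theta)$, under the same network rule.

\noindent\textbf{Problem 2}. Determine how the overshoot depends on the data.

\noindent\textbf{Problem 3}. Give an explicit trigger and a convex implementation.

\section{Learning Event-Triggered LPV Controllers}\label{s3}

\subsection{Closed-Loop Stability Verification}

Suppose that each $\hat\Theta\in\cS$ has its own $(c,\lambda)$-stabilizing controller $\cC(\hat\Theta)$. We run one of them until its prediction error exceeds the envelope in its own ISS estimate. The parameter $v\ge0$ below is an optional floor, and may be zero.

\begin{procedure}\label{pr1}
Event-triggered control with model revision.

\noindent1) Choose any $\hat\Theta\in\cS$, start $\cC(\hat\Theta)$, and set $M_0=|\xi_0|$.

\noindent2) At time $k$, let the running controller decide on the transmission and on $u_k$. When $x_{k+1}$ is measured, compute
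\[
b_k=\max\{\lambda M_k,v\},\qquad e_k=x_{k+1}-\hat\Theta\phi_k .
\]

\noindent3) If $|e_k|\le b_k$, set $M_{k+1}=b_k$.

\noindent4) Otherwise, declare an \emph{alarm}. If $b_k>0$, store the sample $(\phi_k/b_k,\,x_{k+1}/b_k)$. Choose a new $\hat\Theta\in\cS$ that fits the $j$ most recently stored samples, with $j\in\{0,\dots,q\}$ as large as possible. Set $M_{k+1}=\max\{|e_k|,|\xi_{k+1}|\}$ and start a fresh copy of $\cC(\hat\Theta)$ from $(\xi_{k+1},\tau_{k+1})$.
\end{procedure}

\begin{theorem}\label{th1}
Let $\cS$ satisfy \eqref{diam}, and let each of its members have a $(c,\lambda)$-stabilizing controller. Then Procedure~\ref{pr1} is admissible. For every $\Theta\in\cS$, every initial condition, and all scheduling and perturbation sequences,
\begin{equation}\label{main}
|\xi_k|\le cD\max\{\lambda^k|\xi_0|,\ \gamma\|\omega\|_{\lambda,k},\ v\},
\end{equation}
where $\gamma=c(1+a)/\eta$ and $a=2L\Delta/\sigma_{\min}(H)$. If $\sup_k|\omega_k|\le\eta v$, then there are at most $q$ alarms in total, and $\limsup_k|\xi_k|\le cv$.
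\end{theorem}
\begin{IEEEproof}
Every decision is made by an admissible controller that was started from the actual held input and network state. Hence the procedure is admissible.

\emph{Step 1: the envelope.} Let the controller running at time $k$ have been started at time $s$. Since $x_{j+1}=\hat\Theta\phi_j+e_j$, the signals up to $\xi_{k+1}$ form a closed-loop trajectory of $\hat\Theta$ and $\cC(\hat\Theta)$ with perturbation $e$. Steps 3) and 4) ensure that
\[
M_k\ge\lambda^{k-s}|\xi_s|,\qquad M_k\ge\lambda^{k-1-j}|e_j|\quad(s\le j<k).
\]
So \eqref{iss} gives
\begin{equation}\label{env}
|\xi_k|\le cM_k,\qquad|\xi_{k+1}|\le c\max\{\lambda M_k,|e_k|\}.
\end{equation}
The input $u_k$ does not depend on $e_k$. We may therefore use the second inequality with $e_k=0$, and obtain $|u_k|\le c\lambda M_k$. Consequently
\begin{equation}\label{reg}
|\phi_k|\le\sqrt2\,r_pcM_k\le Lb_k .
\end{equation}
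At an alarm, \eqref{env} also gives $M_{k+1}\le c|e_k|$.

\emph{Step 2: large perturbations.} Call step $j$ \emph{clean} if $|\omega_j|\le\eta b_j$. By \eqref{diam}, $\|\Theta-\hat\Theta\|\le2\Delta/\sigma_{\min}(H)$. With \eqref{reg}, this gives $|e_j|\le ab_j+|\omega_j|$. If step $j$ is not clean, then $b_j<|\omega_j|/\eta$, and so
\begin{equation}\label{dirty}
M_{j+1}\le\max\{b_j,c|e_j|\}\le\gamma|\omega_j| .
\end{equation}

\emph{Step 3: clean intervals.} Suppose that the steps $t,\dots,k-1$ are all clean. A clean step with $b_j=0$ has $\phi_j=0$ and $\omega_j=0$, so it raises no alarm. Thus each alarm in the interval stores a sample. These samples are consecutive in the memory. The true plant fits them, and their first components have norm at most $L$.

For $2\le i\le q+1$, the model in use at the $i$th alarm of the interval was chosen at the $(i-1)$th. At that time $\Theta\in\cS$ fitted the $i-1$ most recent samples. By the maximality in step 4), the chosen model fits them too. Lemma~\ref{le2} therefore applies, with $\rho_i=|e_j|/b_j$ if the $i$th alarm occurs at step $j$. It shows that the interval contains at most $q$ alarms and that $\prod_ic\rho_i\le D$.

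We have $M_{j+1}\le c\rho_i\max\{\lambda M_j,v\}$ at the $i$th alarm, and $M_{j+1}=\max\{\lambda M_j,v\}$ at all other steps. Hence
\begin{equation}\label{clean}
M_k\le D\max\{\lambda^{k-t}M_t,\ v\}.
\end{equation}

\emph{Step 4: conclusion.} Given $k$, take the least $t\in\{0,\dots,k\}$ such that the steps $t,\dots,k-1$ are clean. If $t=0$, then $M_t=|\xi_0|$. Otherwise \eqref{dirty} gives $\lambda^{k-t}M_t\le\gamma\|\omega\|_{\lambda,k}$. Now \eqref{env} and \eqref{clean} prove \eqref{main}.

If $\sup_k|\omega_k|\le\eta v$, every step is clean, so there are at most $q$ alarms. After the last one, $M_{k+1}=\max\{\lambda M_k,v\}$, which tends to $v$.
\end{IEEEproof}

The hypothesis of Theorem~\ref{th1} can be reduced to one on the true plant alone. Let $\Sigma_{c,\lambda}$ be the set of plants in $\Sigma$ that have a $(c,\lambda)$-stabilizing controller.

\begin{theorem}\label{th2}
Let Assumption~\ref{as1} hold, with any $\Delta$.

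\noindent(i) If the true plant satisfies $\lambda_*(\Theta)<\lambda<1$, then for every sufficiently large $c$, Procedure~\ref{pr1} with $\cS=\Sigma_{c,\lambda}$ and $v=0$ is $(cD\gamma,\lambda)$-stabilizing for $\Theta$. No admissible controller is $(C,\lambda)$-stabilizing with $\lambda<\lambda_*(\Theta)$.

\noindent(ii) Let $\cS\subseteq\Sigma$ be compact and nonempty. There exist $C$, $\lambda<1$ and a single controller that is $(C,\lambda)$-stabilizing for all of $\cS$ if and only if $\lambda_*(\Theta)<1$ for each $\Theta\in\cS$. In that case the infimum of the attainable $\lambda$ is $\sup_{\Theta\in\cS}\lambda_*(\Theta)$.
\end{theorem}
\begin{IEEEproof}
Necessity and the lower bounds on $\lambda$ follow by setting $\omega=0$ in \eqref{iss}. In (i), Lemma~\ref{le1} shows that $\Theta\in\Sigma_{c,\lambda}$ for all large $c$, and Theorem~\ref{th1} applies.

In (ii), suppose that $\lambda_*<1$ on $\cS$. Each point of $\cS$ has a neighborhood as in Lemma~\ref{le1} with some rate below one. A finite subcover shows that $\sup_{\cS}\lambda_*<1$. Take any $\lambda$ strictly between this supremum and one. Lemma~\ref{le1} and a second finite subcover give a constant $c$ that is valid on all of $\cS$. Theorem~\ref{th1} completes the proof.
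\end{IEEEproof}

\begin{remark}
If $\sigma_{\min}(G)\ge12c^2r_p\Delta/\lambda$, then $D=1$ and $q=0$, so the initial model can be kept forever. This is a small-noise regime of the kind assumed in \cite{ma}. Below this threshold, each poorly excited direction contributes one factor to $D$. If an online bound $|\omega_k|\le\delta$ is known, the choice $v=\delta/\eta$ gives at most $2\log_2D$ revisions and the ultimate bound $8c^2\delta\sqrt{q+1}$.
\end{remark}

\begin{remark}
The set $\Sigma_{c,\lambda}$ is nonconvex in general, and we claim no complexity bound for Theorem~\ref{th2}. The constant $c$ is a design parameter. Example~\ref{ex3} shows that no controller can do without it.
\end{remark}

\subsection{Data-Based Limits on the Overshoot}

Let $\vartheta>0$ be such that some probability measure on $\Pset$ satisfies $\mathbb E[\bar p\bar p^\top]\succeq\vartheta^2I$. Such a number exists whenever $\Pset$ affinely spans $\R^\ell$. For $\Pset=[-1,1]^\ell$, the uniform measure on the vertices gives $\vartheta=1$.

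\begin{theorem}\label{th3}
Let $Z$ have full row rank, and let $\Theta_0$ satisfy $\|X_+-\Theta_0G\|\le\Delta-\Delta_0$ with $\Delta_0>0$. For every admissible controller and every $\tau_0$, there are a plant $\Theta\in\Sigma$ with the same input matrices as $\Theta_0$, a unit vector $x_0$, a scheduling sequence and a time $s\le(1+\ell)n$ such that, with $u_{-1}=0$ and $\omega=0$,
\begin{equation}\label{low}
|x_s|\ge\cD\Big(Z,\ \frac{\vartheta\Delta_0}{\sqrt{\mathrm e(\ell+2)}}\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $s$ be the number of singular values of $Z$ that are smaller than the second argument in \eqref{low}. The case $s=0$ is trivial. Otherwise, collect these singular values in a diagonal matrix $\Lambda$ and their left singular vectors in $U$. Put $R=\Delta_0\Lambda^{-1}U^\top$, so that $\|RZ\|=\Delta_0$. For every $E\in\R^{n\times s}$ with $\|E\|\le1$, the plant $\Theta_0+[ER,0]$ lies in $\Sigma$. We construct $E$ together with the trajectory.

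\emph{Step 1: weights.} Split $\{0,\dots,s-1\}$ into consecutive batches numbered $j=0,1,\dots$. If $t_j$ indices remain when batch $j$ begins, let it have $\lceil t_j/(\ell+2)\rceil$ elements. With $\theta=(\ell+1)/(\ell+2)$, we have $t_j\le s\theta^j$. Give each index $k$ of batch $j$ the weight $\alpha_k=((1-\theta)\theta^j)^{1/2}$. The batch numbers of all the indices add up to $\sum_{j\ge1}t_j\le s(\ell+1)$. Therefore
\begin{equation}\label{wts}
\prod\nolimits_{k=0}^{s-1}\alpha_k^2\ge(1-\theta)^s\theta^{s(\ell+1)}\ge(\mathrm e(\ell+2))^{-s}.
\end{equation}

\emph{Step 2: scheduling values and directions.} Write $z_k=\bar p_k\otimes x_k$. Let $k<s$, and suppose that $z_j$ and unit vectors $f_j\in\R^n$ have been fixed for $j<k$. Let $k$ lie in batch $i$ and have $b$ predecessors in that batch. Then $k=s-t_i+b$ and $(\ell+2)b<t_i$.

Choose a unit vector $\zeta_k=\Col(\zeta_{k,0},\dots,\zeta_{k,\ell})$ in the range of $U$ that is orthogonal to $z_0,\dots,z_{k-1}$, and whose blocks $\zeta_{k,l}\in\R^n$ are orthogonal to the $b$ earlier vectors $f_j$ of the batch. This is possible because the number of linear conditions is $k+(\ell+1)b<s$.

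By the definition of $\vartheta$, there is $p_k\in\Pset$ for which $\zeta_{k,0}+\sum_{l\ge1}p_k^{[l]}\zeta_{k,l}$ has norm at least $\vartheta$. Let $f_k$ be this vector, normalized. The vectors $f_k$ within one batch are then orthonormal. Whatever $x_k$ will be,
\begin{equation}\label{test}
|\zeta_k^\top z_k|\ge\vartheta|f_k^\top x_k| .
\end{equation}
We also set $f_s=f_0$ and $\alpha_s=\alpha_0$.

\emph{Step 3: the trajectory.} Take $x_0=f_0$. Suppose that $x_k$ and $p_k$ are fixed, with $k<s$. The controller then determines $u_k$. Let $g_k$ be the distance from $U^\top z_k$ to the span of the $U^\top z_j$, $j<k$. Let $h_k$ be the distance from $Rz_k$ to the span of the $Rz_j$, $j<k$, and let $o_k$ be the corresponding Gram--Schmidt unit vector. Since $U^\top\zeta_k$ is a unit vector orthogonal to the earlier $U^\top z_j$, we have $g_k\ge|\zeta_k^\top z_k|$. Also, $h_k>0$ whenever $g_k>0$. Define
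\begin{align*}
x_{k+1}&=\Theta_0\phi_k+\sum\nolimits_{j<k}(o_j^\top Rz_k)\,Eo_j+h_k\,Eo_k,\\
Eo_k&=\pm\alpha_{k+1}f_{k+1},
\end{align*}
with the sign chosen so that $|f_{k+1}^\top x_{k+1}|\ge\alpha_{k+1}h_k$. By \eqref{test} and induction, all the $g_k$ are positive, and
\begin{equation}\label{chain}
\begin{gathered}
g_0\ge\vartheta,\qquad g_k\ge\vartheta\alpha_kh_{k-1}\quad(1\le k<s),\\
|x_s|\ge\alpha_0h_{s-1}.
\end{gathered}
\end{equation}

The vectors $o_0,\dots,o_{s-1}$ form an orthonormal basis, so $E$ is now defined. Since $o_j^\top Rz_k=0$ for $j>k$, we have constructed the closed-loop trajectory of the single plant $\Theta_0+[ER,0]$. Orthonormality within the batches gives
\[
EE^\top=\sum\nolimits_{k=0}^{s-1}\alpha_k^2f_kf_k^\top\preceq\sum\nolimits_{j\ge0}(1-\theta)\theta^jI=I .
\]

\emph{Step 4: volumes.} The products $\prod_kh_k$ and $\prod_kg_k$ are the absolute determinants of $[Rz_0,\dots,Rz_{s-1}]$ and $[U^\top z_0,\dots,U^\top z_{s-1}]$. Hence $\prod_kh_k=\det(\Delta_0\Lambda^{-1})\prod_kg_k$. Multiplying the inequalities \eqref{chain} and cancelling $\prod_kg_k$ gives
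\[
|x_s|\ge\vartheta^s\det(\Delta_0\Lambda^{-1})\prod\nolimits_{k=0}^{s-1}\alpha_k .
\]
With \eqref{wts}, this is \eqref{low}.
\end{IEEEproof}

The upper and lower bounds have the same form. They meet when the input matrix is known and invertible.

\begin{corollary}\label{co1}
Let the network be unconstrained and let $Z$ have full row rank. Suppose that $\mathcal B$ is known and that $B(p)$ is square and invertible on $\Pset$. Let $\cS$ be the set of plants in $\Sigma$ with this $\mathcal B$, and suppose that one of them satisfies $\|X_+-\Theta_0G\|\le\Delta/2$. Let $O_*$ be the infimum, over admissible controllers, of the supremum of $|x_k|$ over $\Theta\in\cS$, $k$, $|x_0|=1$ and all scheduling sequences, with $u_{-1}=0$ and $\omega=0$. Then
\begin{equation}\label{law}
\cD\Big(Z,\frac{\vartheta\Delta}{2\sqrt{\mathrm e(\ell+2)}}\Big)\le O_*\le\sqrt2\;\cD(Z,\,32r_p\Delta).
\end{equation}
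The upper bound is achieved by a controller that is exponentially ISS with rate $3/4$ on $\cS$.
\end{corollary}
\begin{IEEEproof}
The lower bound is Theorem~\ref{th3} with $\Delta_0=\Delta/2$.

For the upper bound, put $\lambda=3/4$. The set $\cS$ is bounded, so we can rescale the input to have $\|B(p)^{-1}A(p)\|\le\lambda$ on $\cS\times\Pset$. This does not change $Z$. The feedback $u_k=-B(p_k)^{-1}A(p_k)x_k$ gives $x_{k+1}=\omega_k$ and $|u_k|\le\lambda|x_k|$, so it is $(\sqrt2,\lambda)$-stabilizing. All members of $\cS$ share $\mathcal B$, so \eqref{diam} holds for $H=\mathrm{Blkdiag}(Z,tI)$ with any $t>0$. For large $t$, \eqref{const} gives $D=\cD(Z,32r_p\Delta)$. Apply Theorem~\ref{th1} with $v=0$.
\end{IEEEproof}

\begin{remark}
The constants in \eqref{law} depend only on $\Pset$, and not on $n$, $T$ or the data. When $\Delta$ is large, the optimal overshoot scales as $\Delta^{(1+\ell)n}/\sqrt{\det ZZ^\top}$. In this regime an experiment should be judged by its determinant, and not by its smallest singular value.
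\end{remark}

\subsection{Event-Triggered Communication Scheme}

We now construct the controllers $\cC(\Theta)$ explicitly, for the rule that prescribes a minimum inter-event time $N\ge1$.

Let $\bar a\ge1$ bound $\|A(p)\|+\|B(p)\|$ on $\cS\times\Pset$. For a window $\mathbf p=(p_0,\dots,p_{N-1})$, holding $u$ for $N$ unperturbed steps maps $x$ to $\Phi(\mathbf p)x+\Gamma(\mathbf p)u$, where $\|\Phi\|,\|\Gamma\|\le\bar a^N$. For symmetric $P$ and $Y\in\R^{m\times(1+\ell)n}$, put
\begin{gather*}
F=\Phi(\mathbf p)P+\Gamma(\mathbf p)Y(\bar p_0\otimes I_n),\\
\mathcal M_t(P,Y,\mathbf p)=\begin{bmatrix}t^NP&F^\top\\F&t^NP\end{bmatrix}.
\end{gather*}
For $P\succ0$, define $K(p)=Y(\bar p\otimes I_n)P^{-1}$. By a Schur complement, $\mathcal M_t\succeq0$ means that $\Phi(\mathbf p)+\Gamma(\mathbf p)K(p_0)$ has norm at most $t^N$ with respect to $\|\cdot\|_P$.

\begin{assumption}\label{as2}
Numbers $\kappa\ge2$ and $0<\lambda_0<\lambda<1$ are known with the following property. Each $\Theta\in\cS$ has its own pair $(P_*,Y_*)$ such that $2I\preceq P_*\preceq\kappa I$, $\|Y_*\|\le\kappa$, and $\mathcal M_{\lambda_0}(P_*,Y_*,\mathbf p)\succeq0$ for all $\mathbf p\in\Pset^N$.
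\end{assumption}

\begin{remark}
The certificate of \cite[Theorem 2]{ma}, with its decay parameter $\beta_1$, yields one affine $K(p)$ and one $P$ such that $A(p)+B(p)K(p)$ has $\|\cdot\|_P$-norm at most $\sqrt{1-\beta_1}$ for all plants in $\Sigma$. After scaling, this is Assumption~\ref{as2} with $\cS=\Sigma$, $N=1$, $\lambda_0=\sqrt{1-\beta_1}$ and a \emph{common} pair.
\end{remark}

We enforce the LMI only on windows that actually occur. Put $\lambda_1=(\lambda_0+\lambda)/2$ and $\varrho=2\kappa r_p$. The pairs $(P,Y)$ form a space of dimension $\nu=n(n+1)/2+(1+\ell)mn$, which we equip with the Frobenius norm. The controller maintains an ellipsoid in this space, initially the ball of radius $R_0=2\kappa\sqrt{n+m}$ about the origin. It uses the center as its current pair.

If the center violates an LMI, an eigenvector for a negative eigenvalue defines a half-space through the center that contains all solutions of the LMI. A \emph{cut} replaces the ellipsoid by the smallest one that contains its intersection with this half-space. This update is in closed form and multiplies the volume by at most $\mathrm e^{-1/(2\nu+2)}$ \cite[Ch.~3]{gls}.

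\begin{procedure}\label{pr2}
The controller $\cC(\Theta)$. It holds the input when transmitting is forbidden. At every other instant $k$, called \emph{free}, it acts as follows.

\noindent1) If it transmitted at time $k-N$, it tests whether $\mathcal M_{\lambda_1}\succeq0$ on the window $(p_{k-N},\dots,p_{k-1})$, and cuts if the test fails.

\noindent2) It cuts until the center satisfies the LMIs
\begin{equation}\label{box}
I\preceq P\preceq2\kappa I,\qquad\|Y\|\le2\kappa .
\end{equation}

\noindent3) It holds the input if
\begin{equation}\label{trig}
\begin{gathered}
\|A(p_k)x_k+B(p_k)u_{k-1}\|_P\le\lambda_1\|x_k\|_P\\
\text{and}\quad|u_{k-1}|\le\varrho|x_k| .
\end{gathered}
\end{equation}
Otherwise it transmits $u_k=K(p_k)x_k$.
\end{procedure}

\begin{theorem}\label{th4}
Let Assumptions~\ref{as1} and~\ref{as2} hold, with $\cS\subseteq\Sigma$. Put
\begin{gather*}
\varepsilon=\frac{\lambda_1^N-\lambda_0^N}{2r_p\bar a^N},\qquad J=2\nu(\nu+1)\ln\frac{R_0}{\varepsilon},\\
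g=(\bar a/\lambda_1)^N,\qquad\mu=g\varrho\sqrt{2\kappa},\qquad c=\frac{4\mu^{J+2}}{\lambda-\lambda_0}.
\end{gather*}
For each $\Theta\in\cS$, Procedure~\ref{pr2} makes at most $J$ cuts and is $(c,\lambda)$-stabilizing. Hence Procedure~\ref{pr1} achieves \eqref{main} with all inter-event times at least $N$.

If $\cS=\Sigma$, each alarm requires at most $q$ semidefinite feasibility problems, each with one LMI of size $n+T$ and at most $q$ norm constraints. The numbers $J$ and $q$ are bounded by polynomials in $n,m,\ell,N$ and the logarithms of $\bar a$, $\kappa$, $r_p$, $1/(\lambda-\lambda_0)$ and $1+\Delta/\sigma_{\min}(G)$.
\end{theorem}
\begin{IEEEproof}
We have $\mathcal M_{\lambda_1}(P_*,Y_*,\mathbf p)\succeq2(\lambda_1^N-\lambda_0^N)I$. Moving the pair by at most $\varepsilon\le1$ changes this matrix by at most $3r_p\bar a^N\varepsilon$ in norm, and keeps \eqref{box} valid. So the ball of radius $\varepsilon$ about $(P_*,Y_*)$ lies in the initial ellipsoid and survives every cut. Comparing volumes shows that there are at most $J$ cuts.

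Define $S_k=\lambda_1^k|\xi_0|+\sum_{j<k}\lambda_1^{k-1-j}|\omega_j|$. For $0\le t\le N$, write $S_{k+t}=\lambda_1^tS_k+\Omega$, where $\Omega$ collects the terms with $k\le j<k+t$. If the input is constant on these $t$ steps, the perturbation contributes at most $g\Omega$ to $|x_{k+t}|$, and
\begin{equation}\label{hold}
|x_{k+t}|\le g\lambda_1^t\max\{|x_k|,|u_k|\}+g\Omega .
\end{equation}
Up to and including the first free instant, this gives $|x_k|\le gS_k$ and $|u_{k-1}|\le gS_k$.

At a free instant $k$, let $V_k=\|x_k\|_P$, with $P$ as it stands after step 2). By \eqref{box} and \eqref{trig},
\begin{equation}\label{vk}
V_k\le|x_k|,\qquad\max\{|x_k|,|u_k|\}\le\varrho\sqrt{2\kappa}\,V_k .
\end{equation}
We claim that $V_k\le g\mu^iS_k$, where $i$ is the number of failed tests so far. This holds at the first free instant. Let $k+t$ be the free instant after $k$, so that $t=1$ after a hold and $t=N$ after a transmission. If no test fails at $k+t$, then $P$ is unchanged, and either \eqref{trig} or the test gives
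\[
V_{k+t}\le\lambda_1^tV_k+g\Omega\le g\mu^iS_{k+t}.
\]
If the test fails, \eqref{hold} and \eqref{vk} give
\[
V_{k+t}\le\mu\lambda_1^tV_k+g\Omega\le g\mu^{i+1}S_{k+t}.
\]
This proves the claim.

At any time $k'$ with $k<k'\le k+t$, \eqref{hold} and \eqref{vk} now bound both $|x_{k'}|$ and $|u_{k'-1}|$ by $g\mu^{J+1}S_{k'}$. For the input we used $S_k\le gS_{k'}$. As $\mu\ge\sqrt2g$, it follows that $|\xi_k|\le\mu^{J+2}S_k$ for all $k$. Finally,
\[
S_k\le\Big(1+\frac{\lambda}{\lambda-\lambda_1}\Big)\max\{\lambda^k|\xi_0|,\|\omega\|_{\lambda,k}\},
\]
and the factor in parentheses is at most $4/(\lambda-\lambda_0)$. This proves \eqref{iss}.

For $\cS=\Sigma$, step 4) of Procedure~\ref{pr1} asks for $\hat\Theta$ with $\|X_+-\hat\Theta G\|\le\Delta$ that fits $j$ samples, for $j=1,\dots,q$. These are the stated feasibility problems. The polynomial bounds follow from $\lambda_1^N-\lambda_0^N\ge(\lambda_1-\lambda_0)^N$, $\lambda_1\ge(\lambda-\lambda_0)/2$ and
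\[
q\le2d\log_2\max\{1,\,12c^2r_p\Delta/(\lambda\sigma_{\min}(G))\}.
\]
\end{IEEEproof}

Prior knowledge in the form of LMIs on $\Theta$ can be added to these feasibility problems. No step enumerates vertices of $\Pset$ or uses an S-procedure. The price is a constant $c$ that can be very large.

\subsection{Application to Reference Tracking}

Let $y_k$ be a measured output that is linear in $\phi_k$, and let $y_k^{\rm ref}$ be a reference. Following \cite{ma}, append the integrator $\chi_{k+1}=\chi_k+y_k-y_k^{\rm ref}$. The augmented plant has the form \eqref{plant}, with state $\Col(x_k,\chi_k)$ and perturbation $\Col(\omega_k,-y_k^{\rm ref})$.

\begin{corollary}
Suppose that the augmented data satisfy Assumption~\ref{as1} and that the augmented plant has $\lambda_*<1$. Let $\omega$ and $y^{\rm ref}$ be bounded. Then the controller of Theorem~\ref{th2}(i) obeys the network rule, keeps the state and input bounded, and gives $\big|\frac1k\sum_{j<k}(y_j-y_j^{\rm ref})\big|=O(1/k)$.
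\end{corollary}
\begin{IEEEproof}
Estimate \eqref{main} bounds the augmented state and the input. The sum equals $\chi_k-\chi_0$.
\end{IEEEproof}

\section{Analytical Examples}\label{s4}

\begin{example}\label{ex1}
We show that the conditions of \cite[Theorem 3]{ma} do not imply ISS with respect to $\omega$. Symbols in this example are those of \cite{ma}. Consider $x_{k+1}=2x_k+u_k+\omega_k$ with $\Pset=[-1,1]$. Take noise-free, persistently exciting data of full rank, and multiply all their states and inputs by a large number $s$, keeping $\Delta$ fixed.

Choose $P=1$, $K(p)=-2$ and the minimum-norm data parametrization. Then $X_+F(p)=0$ and $F(p)=O(1/s)$. Take
\begin{gather*}
\beta_1=\tfrac12,\quad\sigma=4,\quad\varepsilon_1\Delta^2=\tfrac12,\\
\mu=1,\quad\Psi_1=\tfrac1{100},\quad\Psi_2=\tfrac18,\quad\varepsilon_2\Delta^2=\tfrac1{200}.
\end{gather*}
The strict inequalities in \cite[Theorems 1--3]{ma} hold in the limit $F=0$, with a small positive multiple of $\mathrm{Blkdiag}(I,-I)$ as the multiplier. So they hold for large $s$.

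Let $x_0=0$, so that $u_0=0$. The trigger of \cite{ma} fires only when $4x_k^2/100\ge x_k^2/8+v$, which never happens. A single nonzero perturbation $\omega_0$ therefore gives $x_k=2^{k-1}\omega_0$. The estimate derived in \cite{ma} takes the triggering error as part of its input, and this error is unbounded here.
\end{example}

\begin{example}\label{ex2}
Let $x_{k+1}=(a_0+a_1p_k)x_k+u_k+\omega_k$ with $\Pset=[-1,1]$ and the input coefficient known. The data are $x_0=x_1=x_2=1$, $u_0=u_1=-2$, $p_0=1$ and $p_1=-1$, with $\Delta=\sqrt2\delta$. Then $ZZ^\top=2I$, and the consistent plants fill the disc
\[
(a_0-3)^2+a_1^2\le\delta^2 .
\]
At $p=1$, the coefficient $a_0+a_1$ ranges over an interval of length $2\sqrt2\delta$. So no gain schedule stabilizes all consistent plants once $\delta\ge1/\sqrt2$. Corollary~\ref{co1} gives exponential ISS for every $\delta$, and
\[
\max\Big\{1,\frac{\delta^2}{12\mathrm e}\Big\}\le O_*\le\sqrt2\max\{1,2048\,\delta^2\}.
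\]

Now let $\delta=2$, add the prior knowledge $|a_1|\le0.01$, and prescribe $N=2$. For $a_1=0$, a gain $K$ held over two steps gives the factor $a_0^2+(1+a_0)K$. Stability needs $K\in(-1,0)$ for $a_0=1$ and $K\in(-13/3,-4)$ for $a_0=5$, so no common gain exists. The plant-dependent gain $K=-a_0^2/(1+a_0)$ leaves a two-step factor of modulus at most
\[
2a_0|a_1|+a_1^2+|a_1K|<0.16 .
\]
Thus Assumption~\ref{as2} holds with $\lambda_0=0.4$ and $\kappa=10$. Theorems~\ref{th4} and~\ref{th1} apply with $H=\mathrm{Blkdiag}(Z,I)$, since they use the data only through \eqref{diam}. They give exponential ISS at any rate in $(0.4,1)$, with transmissions at least two steps apart.
\end{example}

\begin{example}\label{ex3}
A bound on $c$ cannot be dispensed with. Let the network be unconstrained, and consider plants with $x^{[2]}_{k+1}=u_k$ and
\[
\Theta_0:\ x^{[1]}_{k+1}=0,\qquad\Theta_\epsilon:\ x^{[1]}_{k+1}=2x^{[1]}_k+\epsilon x^{[2]}_k ,
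\]
where $0<\epsilon\le1$. Each has $\lambda_*=0$, and all belong to $\Sigma$ when $\Delta$ is large.

Suppose that a controller is $(C,\lambda)$-stabilizing for $\Theta_0$. Apply it to the unperturbed plant $\Theta_\epsilon$ from $\xi_0=\Col(1,0,0)$. The result is also a trajectory of $\Theta_0$, with $\omega_k=\Col(x^{[1]}_{k+1},0)$. Hence $|x^{[2]}_k|\le C\max_{j\le k}|x^{[1]}_j|$. If $\epsilon\le1/(2C)$, induction gives $x^{[1]}_{k+1}\ge\frac32x^{[1]}_k$, so the state diverges. No single controller therefore achieves \eqref{iss} for all stabilizable plants in $\Sigma$, even with plant-dependent constants.
\end{example}

\section{Conclusion}\label{s5}

With full-rank data and a bound on the known-model stability constant, an event-triggered LPV controller can be learned at any noise level, under the same network rule and at any rate above the known-model rate. The cost of poor data is bounded by a truncated determinant. For a known invertible input matrix and unconstrained transmissions, this bound is sharp in the sense of \eqref{law}. Two questions remain open: whether the model can be selected efficiently when $\Sigma$ contains unstabilizable plants, and what the sharp overshoot is when the input matrix is uncertain or transmissions are constrained.

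\end{document}
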